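# Three Layers Are Necessary and Sufficient: Learning Spherical Multi-Index Models with Mean-Field Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth separations for trained networks usually pair a training guarantee for a deep network with an approximation lower bound for a shallow one. They leave open how much depth gradient-based training itself needs. We answer this, up to polynomial factors, for targets $g(\|x\|,Ux)$ with a hidden matrix $U$ of constant rank and light-tailed spherically symmetric inputs.

Three layers suffice. One three-layer mean-field ReLU network, trained layer by layer without knowledge of $g$, matches the square loss of *any* noisy gradient method on *any* architecture, with polynomial overhead. Two layers do not suffice, even when approximation is no obstacle. Under Gaussian inputs, we give a target within any prescribed inverse polynomial distance of a single neuron that our network learns in polynomial time, while every gradient method on two-layer networks needs exponential cost. Under a lattice assumption, a related separation holds for exactly representable labels and against all polynomial-time algorithms that output two-layer networks.

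## 1 Introduction

How deep must a network be before gradient descent can learn a given function? The classical depth separations address a different question: they exhibit functions that deep networks represent compactly and shallow networks do not (Eldan & Shamir, 2016; Telgarsky, 2016; Daniely, 2017). Safran & Lee (2022) and Ren, Zhou & Ge (2023) added training guarantees to such results. The latter showed that a three-layer mean-field network learns $\mathrm{ReLU}(1-\|x\|)$, and asked about targets that involve an unknown subspace or need more than one hidden feature.

Results of this kind leave two issues open. They do not say whether a fourth layer, or a different architecture, would learn more. Also, their shallow networks fail for lack of expressive power, so they do not say whether depth helps when a good shallow network exists. We resolve both issues for *spherical multi-index models*
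$$f_*(x)=g(\|x\|,Ux),\qquad U\in\mathbb R^{r\times d},\quad UU^\top=I_r,\quad r=O(1).$$
This class contains radial functions, ordinary multi-index models, and $\mathrm{ReLU}(1-\|P_Sx\|)$ for subspaces $S$ of constant dimension or codimension. The link $g$ may depend on $d$ and may oscillate at polynomial frequencies.

We first describe the network and the results. Section 2 gives formal statements, Section 3 studies the infinite-width dynamics, and Section 4 passes to polynomial width. Section 5 treats two-layer networks. Deferred proofs are in the appendices.

### 1.1 The Learner Network

We use the framework of Ren, Zhou & Ge (2023), in which two wide blocks communicate through a bottleneck of fixed dimension. Let $\sigma$ be the ReLU and $k=2r+1$. Write $\mathbb E_i$ and $\mathbb E_j$ for averages over the $m_1$ first-layer and $m_2$ second-layer neurons. The bottleneck $F=(F_0,F')\in\mathbb R\times\mathbb R^k$ and the output $f$ are
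$$
\begin{aligned}
F_0(x)&=\beta^{-2}\big(4\,\mathbb E_i\,\sigma(w_i\cdot x+b_i)-1\big),&
F'(x)&=2\beta^{-3}\,\mathbb E_i\,s_i\,\sigma(w_i\cdot x+b_i),\\
f(x)&=G_a(F(x)),& G_a(z)&=\mathbb E_j\,a_j\,\sigma(\xi_j\cdot z-c_j).
\end{aligned}\tag{1}
$$
Here $s_i\in\{\pm1\}^k$ and $\beta>0$ is a small scale. This is a three-layer ReLU network whose middle weight matrix has rank at most $2r+2$. We train the weights $w_i$ and $a_j$.

### 1.2 Main Results and Our Techniques

**Theorem 1.1 (Three layers suffice, informal).** *Suppose some gradient method, on any architecture, reaches loss $L_0$ on a spherical multi-index model at cost $M$. Then layerwise training of (1) reaches loss $L_0+1/M$ at cost $\mathrm{poly}(M)$.*

The competitor may be designed for the particular link and input distribution. Our hyperparameters depend on neither.

**Theorem 1.2 (Two layers do not, informal).** *Let $x\sim\mathcal N(0,I_d)$, let $w_*$ be an unknown unit vector, and let*
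$$f_*(x)=\cos(\sqrt d\,w_*\cdot x)+\delta\,\sin(\|x\|^2)\,\frac{w_*\cdot x}{\|x\|}.\tag{2}$$
*Although $f_*$ is uniformly within $\delta$ of one neuron, every gradient method on two-layer networks needs cost $e^{\Omega(d)}$ to improve noticeably on the zero predictor. Network (1) reaches loss $\varepsilon$ at cost $\mathrm{poly}(d,1/\delta,1/\varepsilon)$.*

The proof of Theorem 1.1 follows the *span* of the bottleneck features rather than the alignment of individual neurons. The first block computes approximately $(\|x\|^2,Vx)$. Initially $V$ has $r+1$ random rows, which we call probes, and $r$ zero rows. By symmetry, the rows of $V$ stay in the $(2r+1)$-dimensional space spanned by the probes and the rows of $U$. Each increase in rank therefore puts one more hidden direction into the row space.

The probes make high-degree structure visible to a first-order step. For example, for Gaussian inputs and unit vectors $u,v$,
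$$\mathbb E\big[\mathrm{He}_3(u\cdot x)\,\mathrm{He}_2(v\cdot x)\,x\big]=6(u\cdot v)^2u,$$
so a random probe $v$ reveals $u$ with inverse polynomial strength.

In general we prove a dichotomy. Either the next gradient step raises the rank, or the unexplained part of the target has almost no low-degree spherical harmonics. In the second case no gradient method of cost $M$ can do better than the features already found. Hence $r$ steps suffice.

### 1.3 Related Works

**Algorithmic depth separation.** Besides the works above, Nichani, Damian & Lee (2023) separate three layers from two using learned quadratic features, and Ren, Wang & Lee (2026) separate logarithmic from constant depth. The shallow lower bounds in these papers concern approximation. Dandi et al. (2025) study the sample complexity gains of depth on hierarchical targets. In Theorem 1.2, a small two-layer network has nearly zero loss but cannot be found.

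**Limits on the benefit of depth.** Abbe & Sandon (2020) show that networks built for the purpose can emulate general learning algorithms. Malach et al. (2021) relate learnability by deep networks to weak approximation by three-layer networks. The closest antecedent of Theorem 1.1 is due to Abbe & Boix-Adserà (2022): for *weak* learning on the sphere or the cube, fully connected networks of depth two are as powerful as those of any depth. Theorem 1.1 compares final losses. Our Lemma B.1 is the standard indistinguishability argument from this line of work.

**Multi-index models.** Training guarantees include Damian, Lee & Soltanolkotabi (2022), Dandi et al. (2024), and the staircase and leap results of Abbe, Boix-Adserà & Misiakiewicz (2022; 2023). From them we take the layerwise schedule and the idea that known directions expose new ones. Joshi et al. (2025) introduced spherical single-index models and showed that spherical harmonics and the input norm govern their complexity. Latourelle-Vigeant & Misiakiewicz (2026) extended this theory to several indices. These two works obtain much sharper rates than ours, using purpose-built estimators. We adopt their harmonic viewpoint and show that a single trained network is polynomially optimal for every regular link.

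**Hardness of training.** Periodic neurons are hard for gradient methods (Shamir, 2018) and, with label noise, hard under lattice assumptions (Bruna et al., 2021; Song, Zadik & Bruna, 2021). Making a hard problem easy by leaking its secret appears in Daniely & Malach (2020). We hide the leak behind a radial oscillation, in the spirit of Eldan & Shamir (2016). That a larger hypothesis class can remove computational hardness goes back to Pitt & Valiant (1988) and Blum & Rivest (1992).

## 2 Preliminaries

**Notations.** The integers $r,q\ge0$ are fixed and $d$ is sufficiently large. Constants and degrees of polynomials may depend on $r$ and $q$. Norms and inner products of functions are in $L^2(\mathcal D)$, where $\mathcal D$ is the input law. Matrix norms are operator norms. The loss is $\mathcal L(f)=\frac12\|f_*-f\|^2$. For a subspace $\mathcal V$, let $P_{\mathcal V}$ be the orthogonal projection and
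$$\Pi_{\mathcal V}h=\mathbb E\big[h(x)\ \big|\ \|x\|,\,P_{\mathcal V}x\big].$$

**Target Function and Input Distribution.**

**Definition 2.1.** A problem with target $f_*(x)=g(\|x\|,Ux)$ is *$M$-regular* if $\mathcal D$ is spherically symmetric, $\mathbb E\,e^{\|x\|/M}\le2$, $|f_*(0)|\le M$, and
$$|f_*(x)-f_*(\tilde x)|\le M(1+\|x\|+\|\tilde x\|)^q\,\|x-\tilde x\|\quad\text{for all }x,\tilde x.$$

**Gradient Methods.**

**Definition 2.2.** A *gradient method of cost $M$* makes at most $M$ adaptive queries and then outputs a function $\hat f$. A query consists of a model $\theta\mapsto f_\theta$ and a parameter $\theta$ with $\mathbb E\|\nabla_\theta f_\theta(x)\|^2\le M$. The answer is
$$\mathbb E\big[(f_\theta-f_*)\nabla_\theta f_\theta\big]+\mathcal N(0,M^{-2}I).$$
The method may know everything except $U$, and its computation is unrestricted.

The method is *two-layer* if its models and its output have the form $\sum_j a_j\sigma_j(w_j\cdot x+b_j)$, and the $L^2$ norms of the summands of the output add up to at most $M$. Widths and activations are arbitrary.

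Thus initialization, step sizes, momentum, preconditioning, regularization and restarts are all at the method's disposal.

**Training Algorithm and Main Results.** Put $R=2M^4$. Let $V_0\in\mathbb R^{k\times d}$ have $r+1$ independent $\mathcal N(0,I/d)$ rows followed by $r$ zero rows. Draw independently and uniformly
$$\bar w_i\in\sqrt d\,\mathbb S^{d-1},\quad b_i\in[-1,1],\quad s_i\in\{\pm1\}^k,\quad \xi_j\in\mathbb S^{k},\quad c_j\in[-2R,2R],$$
and set $w_i=\beta\bar w_i+\beta^3V_0^\top s_i$. Training has two stages.

1. For $t=0,\dots,r-1$, draw fresh output weights $a=a^{(t)}\sim\mathcal N(0,m_2I)$ and update every first-layer neuron by $w_i\leftarrow w_i-\frac12\eta_tm_1\beta^6\,\nabla_{w_i}\mathcal L$.
2. Reset $a$ to $0$ and take $T$ steps $a\leftarrow a-(3R)^{-2}\nabla_a\mathcal L$.

Each gradient may have an arbitrary error of Euclidean norm at most $\tau$.

**Theorem 2.3 (Main result).** *Let $d\le M\le e^{\sqrt d}$. There are hyperparameters depending only on $(r,q,d,M)$, with $m_1,m_2,T,1/\beta,1/\eta_t,1/\tau\le\mathrm{poly}(M)$ and $\eta_t\le1$, such that the following holds for every $M$-regular problem.*

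*Suppose some gradient method of cost $M$ reaches loss at most $L_0$ with probability at least $1/2$ when $U$ is uniformly random. Then, for every $U$, the algorithm above reaches loss at most $L_0+1/M$ with probability at least $1-1/d$.*

Since $\tau$ is inverse polynomial, our algorithm is itself a gradient method of cost $\mathrm{poly}(M)$. By Chebyshev's inequality, it can also be run on fresh minibatches of size $\mathrm{poly}(M)$.

**Theorem 2.4.** *Let $\mathcal D=\mathcal N(0,I_d)$, let $\delta,\varepsilon\in[e^{-\sqrt d/3},1]$, and let $f_*$ be given by (2).*

*(a) A two-layer ReLU network with size and weights $\mathrm{poly}(d/\delta)$ has loss at most $\delta^2$.*

*(b) For uniformly random $w_*$, every two-layer gradient method of cost $e^{d/100}$ has loss at least $\mathcal L(0)-e^{-d/100}$ with probability at least $1-e^{-d/100}$. Moreover $\mathcal L(0)\ge1/4$.*

*(c) For every $w_*$, our algorithm with $r=q=1$ and $M=O(d^2/(\delta\varepsilon))$ reaches loss at most $\varepsilon$ with probability at least $1-1/d$.*

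Our last result uses the following hardness assumption.

**Assumption (CLWE).** Let $w$ be a uniformly random unit vector. No polynomial-time algorithm distinguishes, with constant advantage, the following two kinds of independent samples $(x,z)$, where $x\sim\mathcal N(0,I_d)$:

- planted samples, with $z=\sqrt d\,w\cdot x+e \bmod 1$ and $e\sim\mathcal N(0,d^{-2})$;
- null samples, with $z$ uniform and independent of $x$.

This is the continuous LWE problem of Bruna et al. (2021), with frequency $\sqrt{2\pi d}$ and noise width $\sqrt{2\pi}/d$ in their normalization. For frequency at least $2\sqrt d$, width below $1$ and a polynomially bounded ratio of the two, they show that a distinguisher gives an efficient quantum algorithm approximating worst-case lattice problems within polynomial factors.

**Theorem 2.5.** *There are distributions $\mathcal P_w$ on $\mathbb R^d\times\{\pm1\}$, indexed by unit vectors $w$, with the following properties.*

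*(a) A two-layer ReLU network with size and weights $O(d)$ computes the label exactly.*

*(b) Assume CLWE and let $w$ be uniformly random. No polynomial-time algorithm, given samples from $\mathcal P_w$, outputs with probability at least $1/2$ a two-layer ReLU network of polynomial size and weights with loss at most $\frac12-\frac1{\mathrm{poly}(d)}$. The zero predictor has loss $\frac12$.*

*(c) For $d\le M\le e^{\sqrt d}$, our algorithm reaches loss at most $1/M$ with probability at least $1-1/d$.*

**Conventions for the analysis.** We choose the hyperparameters in the order $\eta_0,\dots,\eta_{r-1}$; $\beta$; $m_1,m_2$; $T$; $\tau$. Each is a fixed power of $M$, small or large enough in terms of the earlier ones. We reserve $M^{O(1)}$ for bounds whose exponent does not depend on these choices.

The event $\|x\|>M^2$ has probability at most $2e^{-M}$. All weights will remain $\mathrm{poly}(M)$, so this event contributes at most $\mathrm{poly}(M)e^{-M/2}$ to any loss or gradient of our network. When analyzing training, we write $\mathbb E_x$ for the integral over $\|x\|\le M^2$ and count the remainder as gradient error.

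## 3 The Infinite-Width Dynamics

For $|t|\le1$ we have $\mathbb E_b\,\sigma(t+b)=(1+t)^2/4$, so $F_0(x)\approx\|x\|^2$ at large width. Since the weights are small, most neurons never cross their kink, and $F'$ is nearly linear. This suggests replacing the bottleneck by $z_V(x)=(\|x\|^2,Vx)$, and Stage 1 by
$$V_{t+1}=V_t+\eta_t\,\mathcal G(V_t,a^{(t)}),\qquad
\mathcal G(V,a)=\mathbb E_x\big[(f_*-G_a(z_V))\,\nabla'G_a(z_V)\,x^\top\big].\tag{3}$$
Here $\nabla'$ is the gradient in the last $k$ coordinates. We take (3) as the definition of $V_t$, using the same second block and the same draws $a^{(t)}$ as the real network.

Let $\mathcal U=\mathrm{row}(U)$ and $\mathcal W=\mathcal U+\mathrm{row}(V_0)$. If $u$ is orthogonal to $\mathcal U+\mathrm{row}(V)$, then reflecting $x$ along $u$ shows that $\mathcal G(V,a)u=0$. Hence the rows of every $V_t$ lie in $\mathcal W$.

We measure how strongly the gradient can point out of a subspace $\mathcal V$ by its *signal*
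$$\mathrm{Sig}(\mathcal V)=\max_{u\perp\mathcal V,\ \|u\|=1}\big\|\Pi_{\mathcal V}[f_*(x)\,(u\cdot x)]\big\|.$$
Call $\mathcal V$ *admissible* if it is the row space of a matrix $V^\circ$ with rows in $\mathcal W$ and $\|V^\circ-V_0\|\le d^{-3}$. Such a space contains slightly perturbed copies of the probes.

The first lemma says that an admissible space with small signal is as good as anything the competitor can find.

**Lemma 3.1.** *There is $\gamma=M^{-O(1)}$ such that, with probability $1-O(d^{-2})$ over $V_0$, every admissible $\mathcal V$ with $\mathrm{Sig}(\mathcal V)\le\gamma$ satisfies*
$$\mathcal L(\Pi_{\mathcal V}f_*)\le L_0+\frac1{2M}.$$

To see why, condition on the norm and on the hidden directions already in $\mathcal V$. Each spherical harmonic component of the target is then a polynomial in the remaining hidden coordinates. Small signal forces its gradient to be small at the projection of every unit combination of probes. With $r+1$ probes these projections fill a small ball, and a low-degree polynomial that is flat on a ball is nearly constant. Only high degrees remain, and those are invisible to gradient queries. The proof is in Appendix B.

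The second lemma says that (3) reaches such a space.

**Lemma 3.2.** *Let $\kappa\le d^{-3}$ be a fixed inverse power of $M$. There are inverse polynomial step sizes $\eta_t$ and an inverse polynomial $\mu$ such that the following holds with probability $1-O(d^{-2})$. There exist an admissible $\mathcal V$ and a linear map $B:\mathbb R^k\to\mathcal V$ with*
$$\mathrm{Sig}(\mathcal V)\le\gamma,\qquad\|B\|\le1/\mu,\qquad\|BV_r-P_{\mathcal V}\|\le\kappa.$$

The part of the gradient orthogonal to the current row space is linear in the Gaussian vector $a^{(t)}$, and the signal bounds its variance from below. So the rank rises at each step until the signal is small. It starts at $r+1$ and cannot exceed $2r+1$. Appendix C makes this quantitative.

## 4 Discretizing the Dynamics

Neither lemma in this section uses spherical symmetry. They need only the tail bound on $\mathcal D$ and the size bound on $f_*$.

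### 4.1 Stage 1: Tracking the Bottleneck

The first layer takes only $r$ steps, so errors have little time to grow.

**Lemma 4.1.** *With the step sizes of Lemma 3.2 and probability $1-O(d^{-2})$, the real network at the end of Stage 1 satisfies*
$$\sup_{\|x\|\le M^2}\|F(x)-z_{V_r}(x)\|\le M^{O(1)}\beta^{2^{-r}}.$$

### 4.2 Stage 2: Fitting the Output Layer

Stage 2 is a convex least-squares problem. Call a function *$A$-tame* if its sup norm and its $\frac12$-Hölder constant on the ball of radius $2R$ in $\mathbb R^{k+1}$ are at most $A$, where $A\ge1$.

**Lemma 4.2.** *Let $A=\mathrm{poly}(M)$ be fixed before $\beta$. With probability $1-O(d^{-2})$, the final network satisfies, for every $A$-tame $H$,*
$$\mathcal L(f)\le\tfrac12\,\mathbb E_x\big(f_*-H(z_{V_r})\big)^2+\frac1{4M}.$$

Conditional expectations provide suitable functions $H$. For $y\in\mathcal V$ define
$$h_{\mathcal V}(s,y)=\mathbb E_\theta\,h\Big(y+\sqrt{(s-\|y\|^2)_+}\;\theta\Big),\tag{4}$$
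where $\theta$ is uniform on the unit sphere of $\mathcal V^\perp$. By spherical symmetry, $\Pi_{\mathcal V}h(x)=h_{\mathcal V}(\|x\|^2,P_{\mathcal V}x)$.

Let $h$ be $f_*$ or $f_*(x)(u\cdot x)$ for a unit vector $u$, and let $K\ge1$. On $\{|s|,\|y\|\le K\}$, the sup norm and $\frac12$-Hölder constant of $h_{\mathcal V}$ are at most $(MK)^{O(1)}$. This follows from Definition 2.1 and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$.

**Proof of Theorem 2.3.** Take $\mathcal V$ and $B$ from Lemma 3.2, and put $H(z_0,z')=(f_*)_{\mathcal V}(z_0,Bz')$. This function is $\mathrm{poly}(M/\mu)$-tame.

For $\|x\|\le M^2$, the points $BV_rx$ and $P_{\mathcal V}x$ have norm at most $2M^2$ and are within $\kappa M^2$ of each other. Therefore $|H(z_{V_r}(x))-\Pi_{\mathcal V}f_*(x)|\le M^{O(1)}\sqrt\kappa$. Lemmas 4.2 and 3.1 give
$$\mathcal L(f)\le L_0+\frac1{2M}+M^{O(1)}\sqrt\kappa+\frac1{4M}.$$
The exponent in $M^{O(1)}$ does not depend on $\kappa$, so we may fix $\kappa$ at the outset to make that term at most $1/(4M)$. The failure probability is $O(d^{-2})\le1/d$. ∎

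## 5 Lower Bounds for Two-Layer Networks

Each coordinate of $\nabla_\theta f_\theta$ in a two-layer network depends on at most two linear functions of $x$. Given those two and $w_*\cdot x$, the phase of $\|x\|^2$ is exponentially close to uniform. So the second term of (2) is invisible to two-layer gradients at every parameter value. The first term is visible only to a method that already knows roughly where $w_*$ is.

A third layer can multiply $x$ by a function of $\|x\|$. This reveals $w_*$ through the small term, after which the large term is easy to fit. The proofs of Theorems 2.4 and 2.5 are in Appendix E.

**Remark (the perturbation is needed).** Suppose $\mathcal D$ is known and $f_*$ is within $L^2$ distance $\delta$ of a combination of unit-norm neurons whose coefficients have absolute sum at most $K$. Take any unit-norm $\phi$. Repeatedly subtract from it its projection on a unit-norm neuron whose correlation with the current remainder exceeds $\epsilon$ in absolute value. This stops within $\epsilon^{-2}$ rounds, and the remainder has correlation at most $K\epsilon+\delta$ with $f_*$.

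Thus $\epsilon^{-2}$ two-layer gradients determine $\langle f_*,\phi\rangle$ up to $K\epsilon+\delta$. For $\delta=0$ and polynomial $K$, no superpolynomial separation is possible under Definition 2.2. Theorem 2.5 obtains exact representation by letting the input law depend on $w$.

## 6 Conclusion

For spherical multi-index models with the square loss, the third layer can reduce the cost of gradient learning exponentially, and further depth can reduce it only polynomially. The gain from the third layer persists for targets that are almost a single neuron.

Several limitations remain. Our training is layerwise and redraws the output weights $r$ times, whereas Ren, Zhou & Ge (2023) train their two blocks simultaneously. Our polynomials have large degree, growing quickly with $r$. We would like to know whether simultaneous training has the same optimality property, and whether three layers still suffice when $r$ grows with $d$.

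## A Properties of the Second Block

Let $\mathbb B$ be the ball of radius $R$ in $\mathbb R^{k+1}$. The first lemma is a version of the Fourier argument of Barron (1993).

**Lemma A.1.** *If $m_2\ge\mathrm{poly}(M/\beta)$, then with probability $1-d^{-2}$ the following hold.*

*(a) For $z,\tilde z\in\mathbb B$, the fraction of second-layer neurons active at exactly one of the two points is at most $\|z-\tilde z\|+2R\beta$.*

*(b) Let $H$ be $A$-tame, $\epsilon\in(0,1)$, and $A'=(MA/\epsilon)^C$ for a suitable constant $C$. Suppose $\beta\le1/A'$. Then some $a$ with $\|a\|_\infty\le A'$ has $|G_a-H|\le\epsilon$ on $\mathbb B$. Also, for each unit vector $y$, some $a$ with $\|a\|_\infty\le A'$ has $|\partial_yG_a-H|\le\epsilon$ on $\mathbb B\cap y^\perp$.*

We work on this event from now on. For a map $Z:\{\|x\|\le M^2\}\to\mathbb B$, write
$$J_Z(x)=\big(f_*(x)-G_a(Z(x))\big)\,\nabla G_a(Z(x))\,x^\top.$$

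**Lemma A.2.** *There is $1\le\Gamma\le M^{O(1)}$ with the following property. If $a\sim\mathcal N(0,m_2I)$ is independent of the maps $Z,\tilde Z$, then with probability $1-d^{-2}$,*
$$\mathbb E_x\|J_Z\|\le\Gamma,\qquad \mathbb E_x\|J_Z-J_{\tilde Z}\|\le\Gamma\big(\sup\|Z-\tilde Z\|+\beta\big)^{1/2}.$$

**Proof of Lemma A.1.** Partition $\mathbb S^k\times[-2R,2R]$ into $\mathrm{poly}(M/\beta)$ cells of diameter at most $\beta^2/2$ in the metric $\|\xi-\tilde\xi\|+|c-\tilde c|$. By Chebyshev's inequality, with probability $1-d^{-2}$ the empirical cell frequencies differ from their means by at most $\beta^2/(20R)$ in total. On this event, the empirical and true averages of every $K$-Lipschitz function differ by at most $K\beta^2$.

For $z\in\mathbb B$, the indicator of $|\xi\cdot z-c|\le e$ lies below an $(R/\beta)$-Lipschitz function with values in $[0,1]$ that vanishes when $|\xi\cdot z-c|\ge e+\beta$. Hence
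$$\mathbb E_j\,\mathbf 1\{|\xi_j\cdot z-c_j|\le e\}\le e+2R\beta.\tag{5}$$
Taking $e=\|z-\tilde z\|$ proves (a).

For (b), cut off $H$ and mollify it at scale $(\epsilon/2A)^2$. This gives a function $\tilde H$ supported in $2\mathbb B$, within $\epsilon/2$ of $H$ on $\mathbb B$, with derivatives up to order $k+6$ bounded by $\mathrm{poly}(MA/\epsilon)$. For the second claim, use $(y\cdot z)\tilde H(z)$ instead; its derivative along $y$ equals $\tilde H$ on $y^\perp$. In both cases it suffices to approximate a function with these smoothness bounds, together with its gradient.

Call that function $\tilde H$ and its Fourier transform $\widehat H$. Fourier inversion in polar coordinates gives $\tilde H(z)=\mathbb E_\xi\,p_\xi(\xi\cdot z)$, where
$$p_\xi(t)=C_k\,\mathrm{Re}\int_0^\infty\widehat H(\lambda\xi)\,e^{i\lambda t}\lambda^k\,d\lambda.$$
Both $\widehat H(\lambda\xi)$ and $\nabla\widehat H(\lambda\xi)$ are bounded by $\mathrm{poly}(MA/\epsilon)(1+\lambda)^{-k-6}$.

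Let $\chi$ be a smooth cutoff equal to $1$ near $[-R,R]$ and supported in $(-2R,2R)$. Then $\alpha(\xi,c)=4R(\chi p_\xi)''(c)$ is bounded and Lipschitz with a constant $A_1=\mathrm{poly}(MA/\epsilon)$. Integration by parts gives, on $\mathbb B$,
$$\tilde H(z)=\mathbb E_{\xi,c}\,\alpha\,\sigma(\xi\cdot z-c),\qquad\nabla\tilde H(z)=\mathbb E_{\xi,c}\,\alpha\,\sigma'(\xi\cdot z-c)\,\xi.$$

Set $a_j=\alpha(\xi_j,c_j)$. The first integrand is $O(RA_1)$-Lipschitz in $(\xi,c)$. In the second, replace $\sigma'$ by a ramp of width $\beta$. By (5), this changes the true and empirical averages by $O(RA_1\beta)$, and the new integrand is $O(RA_1/\beta)$-Lipschitz. Both sampling errors are therefore $O(RA_1\beta)\le\epsilon/2$. ∎

**Proof of Lemma A.2.** Fix $z,\tilde z\in\mathbb B$. Since the $a_j$ are independent with variance $m_2$,
$$\mathbb E_aG_a(z)^2\le9R^2,\qquad\mathbb E_a\|\nabla G_a(z)\|^2\le1,\qquad\mathbb E_a(G_a(z)-G_a(\tilde z))^2\le\|z-\tilde z\|^2.$$
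Lemma A.1(a) gives $\mathbb E_a\|\nabla G_a(z)-\nabla G_a(\tilde z)\|^2\le\|z-\tilde z\|+2R\beta$. Cauchy–Schwarz now gives both claimed bounds in expectation, with a factor $M^{O(1)}$ in place of $\Gamma$. Apply Markov's inequality. ∎

## B Small Signal Implies Optimality

**Lemma B.1.** *Let the target be $f^\circ+\Delta$, where $f^\circ$ is fixed and $\Delta$ is random. Suppose that $\mathbb E\langle\Delta,\phi\rangle^2\le\Lambda\|\phi\|^2$ for every coordinate $\phi$ of $\nabla_\theta f_\theta$ that a method of cost $M$ can query. Then the law of $(\Delta,\hat f)$ is within total variation $M^2\sqrt\Lambda/2$ of its law in the null run, where queries are answered using the target $f^\circ$. In the null run, $\hat f$ is independent of $\Delta$.*

**Proof.** Given the past, the answers in the two runs are Gaussians whose means differ by $\langle\Delta,\nabla_\theta f_\theta\rangle$. In the null run, each query is independent of $\Delta$. By the chain rule, the relative entropy of the null run with respect to the real run is at most $M\cdot\Lambda M\cdot M^2/2$. Apply Pinsker's inequality. ∎

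**Proof of Lemma 3.1.**

*Step 1: geometry of the probes.* Let $Y_0$ consist of the first $r+1$ rows of $V_0$. With probability $1-O(d^{-2})$,
$$\text{the singular values of }Y_0\text{ lie in }[0.9,1.1],\ \text{ and those of }Y_0U^\top\text{ lie in }[d^{-2},0.1].\tag{6}$$
Only the bound $d^{-2}$ needs more than concentration. The matrix $\sqrt d\,Y_0U^\top$ is standard Gaussian of size $(r+1)\times r$. The squared distance from each column to the span of the others is $\chi^2_2$, and the least singular value is at least $r^{-1/2}$ times the least such distance. This gives failure probability $O(d^{-3})$.

Let $\mathcal V=\mathrm{row}(V^\circ)$ be admissible, and let $Y$ consist of the first $r+1$ rows of $V^\circ$. The singular values of $Y$ lie in $[0.8,1.2]$, and those of $YU^\top$ lie in $[d^{-2}/2,0.2]$. In particular $\mathrm{row}(Y)\cap\mathcal U=\{0\}$, so $\mathcal W=\mathrm{row}(Y)\oplus\mathcal U$ by counting dimensions. Put
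$$\mathcal U'=\mathcal U\cap\mathcal V,\qquad E=(\mathcal U')^\perp,\qquad\mathcal U''=\mathcal U\cap E,\qquad\mathcal V''=\mathcal V\cap E.$$
Since $\mathrm{row}(Y)\subseteq\mathcal V\subseteq\mathcal W$, we have $\mathcal V=\mathrm{row}(Y)\oplus\mathcal U'$. Thus $\mathcal V''=P_E\,\mathrm{row}(Y)$ has dimension $r+1$. We claim two facts.

- **(G1)** Every $\zeta\in\mathcal U''$ with $\|\zeta\|\le\rho:=d^{-2}/3$ equals $P_{\mathcal U''}v$ for a unit vector $v\in\mathcal V''$.
- **(G2)** Every unit vector $e\in\mathcal U''$ equals $P_{\mathcal U''}u$ for some $u\perp\mathcal V$ with $\|u\|\le2$.

For (G1), write $\zeta=P_{\mathcal U}Y^\top\alpha$ with $\|\alpha\|\le2/3$. The vector $P_EY^\top\alpha\in\mathcal V''$ has the right projection and norm at most $0.8$. Since $\dim\mathcal V''>\dim\mathcal U''$, we can add a vector of $\mathcal V''$ orthogonal to $\mathcal U''$ to make its norm one.

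For (G2), note that $\|P_EY^\top\alpha\|\ge0.6\|\alpha\|$ and $\|P_{\mathcal U''}Y^\top\alpha\|\le0.2\|\alpha\|$ for all $\alpha$. Hence $\|P_{\mathcal U''}P_{\mathcal V}\|\le1/3$. The operator $S=P_{\mathcal U''}(I-P_{\mathcal V})$ on $\mathcal U''$ therefore has eigenvalues at least $8/9$. Take $u=(I-P_{\mathcal V})S^{-1}e$.

*Step 2: the low degrees are small.* Write $x=x'+\varrho\,\theta$, where $x'=P_{\mathcal U'}x$ and $\varrho=\|P_Ex\|$. The direction $\theta$ is uniform on the unit sphere of $E$ and independent of $\omega=(x',\varrho)$. Let $f_\ell(\omega,\cdot)$ be the degree-$\ell$ spherical harmonic component of $\theta\mapsto f_*(x'+\varrho\theta)$. Then
$$f_\ell(\omega,v)=N_\ell\,\mathbb E_\theta\big[f_*(x'+\varrho\theta)\,Q_\ell(v\cdot\theta)\big].\tag{7}$$
Here $Q_\ell$ is the Gegenbauer polynomial with $Q_\ell(1)=1$, and $N_\ell$ is the dimension of the degree-$\ell$ harmonics. On $[-1,1]$ we have $|Q_\ell|\le1$, so $|Q_\ell'|\le\ell^2$ by Markov's polynomial inequality. The $N_\ell$ increase with $\ell$ and satisfy $((d-r)/\ell)^\ell\le N_\ell\le d^\ell$.

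Since $\|f_*\|\le M^{O(1)}$, we can choose $L=O(\log M/\log d)$ with $d^{L/4}\ge2M^3\|f_*\|$. Then $d^L=M^{O(1)}$. Also $L=o(\sqrt d)$ because $M\le e^{\sqrt d}$, so $N_{L+1}\ge d^{L/2}$.

The function $f_\ell(\omega,\cdot)$ is invariant under the orthogonal maps of $E$ that fix $\mathcal U''$ pointwise. On the unit sphere it therefore equals $p_\ell(\omega,P_{\mathcal U''}v)$, for a polynomial $p_\ell(\omega,\cdot)$ of degree at most $\ell$.

Take $\zeta,v$ as in (G1) and $e,u$ as in (G2). The vector $u$ lies in $E$ and is tangent to the sphere at $v$. Differentiating (7) along $u$ gives
$$\varrho\,\partial_ep_\ell(\omega,\zeta)=N_\ell\,\mathbb E\big[f_*(x)(u\cdot x)\,Q_\ell'(v\cdot\theta)\ \big|\ \omega\big].$$
Both sides vanish when $\varrho=0$. Otherwise, both $\omega$ and $v\cdot\theta$ are functions of $(\|x\|,P_{\mathcal V}x)$. By the tower property,
$$\|\varrho\,\partial_ep_\ell(\omega,\zeta)\|_{L^2(\omega)}\le2N_\ell\,\ell^2\,\mathrm{Sig}(\mathcal V)\qquad\text{for }\|\zeta\|\le\rho.$$

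A polynomial of degree at most $L$ that is bounded by $1$ on $[-\rho,\rho]$ is bounded by $(2/\rho)^L$ on $[-1,1]$, by the extremal property of Chebyshev polynomials. Testing against unit vectors extends this to polynomials with values in $L^2(\omega)$. Apply it along lines through the origin, and then integrate from $0$ to $\zeta$. For $1\le\ell\le L$ and $\|\zeta\|\le1$ we obtain
$$\big\|\varrho\,\big(p_\ell(\omega,\zeta)-p_\ell(\omega,0)\big)\big\|_{L^2(\omega)}\le M^{O(1)}\,\mathrm{Sig}(\mathcal V).$$

For $\ell\ge1$, the function $f_\ell(\omega,\cdot)$ has mean zero, so subtracting a constant can only increase its $L^2(\theta)$ norm. Hence $f_{\rm low}=\sum_{\ell=1}^Lf_\ell$ satisfies $\|\varrho f_{\rm low}\|\le M^{O(1)}\mathrm{Sig}(\mathcal V)$.

It remains to remove the weight $\varrho$. The norm $\|f_{\rm low}(\omega,\cdot)\|_{L^2(\theta)}$ is at most the oscillation of $f_*$ on the corresponding sphere, which is at most $2\varrho M(1+2\|x\|)^q$. Using this for one of the two factors in $\|f_{\rm low}\|^2$, and then Cauchy–Schwarz,
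$$\|f_{\rm low}\|^2\le M^{O(1)}\|\varrho f_{\rm low}\|\le M^{O(1)}\,\mathrm{Sig}(\mathcal V).$$
Choose $\gamma$ so that $\mathrm{Sig}(\mathcal V)\le\gamma$ implies $\|f_{\rm low}\|\le M^{-3}/2$.

*Step 3: the high degrees are invisible.* Write $f_*=f_0+f_{\rm low}+f_{\rm high}$, where $f_0=\Pi_{\mathcal U'}f_*$. Let $O$ be a Haar-random orthogonal map fixing $\mathcal U'$ pointwise. For fixed $\omega$ and any $\phi$, Schur orthogonality gives
$$\mathbb E_O\langle f_{\rm high}\circ O,\phi\rangle_{L^2(\theta)}^2=\sum_{\ell>L}\frac{\|f_\ell\|_{L^2(\theta)}^2\|\phi_\ell\|_{L^2(\theta)}^2}{N_\ell}\le\frac{\|f_*\|^2_{L^2(\theta)}\|\phi\|^2_{L^2(\theta)}}{N_{L+1}}.$$
Put $\Delta=(f_*-f_0)\circ O$. Minkowski's inequality and Cauchy–Schwarz in $\omega$ yield
$$\big(\mathbb E_O\langle\Delta,\phi\rangle^2\big)^{1/2}\le\Big(\|f_{\rm low}\|+\|f_*\|/\sqrt{N_{L+1}}\Big)\|\phi\|\le M^{-3}\|\phi\|.$$

A target with uniformly random $U$ can be generated as $f_*\circ O\circ O'$, where $O'$ is an independent Haar orthogonal map of $\mathbb R^d$. Condition on $O'$ and change coordinates so that it is the identity. The target is then $f_0+\Delta$, and Lemma B.1 applies with $\Lambda=M^{-6}$.

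Let $\psi$ be the normalization of $\hat f-f_0$, or zero if $\hat f=f_0$. Then
$$2\mathcal L(\hat f)\ge\|\Delta\|^2-\langle\Delta,\psi\rangle^2.$$
In the null run, $\langle\Delta,\psi\rangle^2>1/M$ has probability at most $M^{-5}$. So in the real run,
$$\mathcal L(\hat f)\ge\tfrac12\|f_*-f_0\|^2-\frac1{2M}$$
with probability at least $1-M^{-5}-1/(2M)>1/2$. This event must intersect the event $\mathcal L(\hat f)\le L_0$. Since $\mathcal U'\subseteq\mathcal V$,
$$\mathcal L(\Pi_{\mathcal V}f_*)\le\tfrac12\|f_*-f_0\|^2\le L_0+\frac1{2M}.\qquad∎$$

## C Stage 1

Let $\lambda_n(V)$ denote the $n$-th largest singular value of $V$.

**Lemma C.1.** *For each inverse polynomial $\nu\le1$ there is an inverse polynomial $\gamma'(\nu)\le1$ such that the following holds for small enough $\beta$. Let $V^\circ$ have rank $n<k$, with $\|V^\circ\|\le2$, $\lambda_n(V^\circ)\ge\nu$ and $\mathrm{Sig}(\mathrm{row}\,V^\circ)>\gamma$. Then there are unit vectors $y,u$ with $y^\top V^\circ=0$ and $V^\circ u=0$ such that, for $a\sim\mathcal N(0,m_2I)$, the variable $y^\top\mathcal G(V^\circ,a)u$ is Gaussian with standard deviation at least $\gamma'(\nu)$.*

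**Proof.** Let $\mathcal V=\mathrm{row}(V^\circ)$, let $u$ attain its signal, and put $h(x)=f_*(x)(u\cdot x)$. Choose any unit $y$ with $y^\top V^\circ=0$, and identify it with $(0,y)\in\mathbb R^{k+1}$.

Reflection along $u$ fixes $z_{V^\circ}$ and changes the sign of $u\cdot x$. So the term of (3) that is quadratic in $a$ drops out, leaving the linear functional
$$\Phi(a):=y^\top\mathcal G(V^\circ,a)u=\mathbb E_x\big[\Pi_{\mathcal V}h\cdot\partial_yG_a(z_{V^\circ})\big].$$
Let $(V^\circ)^+$ be the pseudoinverse. The function $H(z_0,z')=h_{\mathcal V}(z_0,(V^\circ)^+z')$ is $\mathrm{poly}(M/\nu)$-tame, and $H(z_{V^\circ})=\Pi_{\mathcal V}h$. Moreover $z_{V^\circ}(x)\in\mathbb B\cap y^\perp$ for $\|x\|\le M^2$.

Lemma A.1(b), with $\epsilon=\gamma/4$, gives $a^*$ with $\|a^*\|_\infty\le A'$ and
$$\Phi(a^*)\ge \varsigma^2-\varsigma\gamma/4\ge\gamma^2/2,\qquad\text{where }\varsigma=\big(\mathbb E_x(\Pi_{\mathcal V}h)^2\big)^{1/2}\ge0.9\gamma.$$
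The standard deviation of $\Phi(a)$ is at least $\sqrt{m_2}\,\Phi(a^*)/\|a^*\|_2\ge\gamma^2/(2A')$. This bound does not depend on $\beta$ or $m_2$. ∎

**Choice of step sizes.** Set $p=d^{-2}$ and $\mu_0=1/2$. Given $\mu_t$, let $\gamma_t=\gamma'(\mu_t)$ and choose an inverse polynomial $\eta_t$ with
$$(r+2)\eta_t\Gamma\le\kappa\mu_t,\qquad72\eta_t\Gamma^2\le p\gamma_t\mu_t,\qquad\Gamma(3\eta_t\Gamma M^2)^{1/2}\le p\gamma_t/2.\tag{8}$$
Then put $\mu_{t+1}=\eta_tp\gamma_t/16\le\mu_t$. We take $\beta\le\min_{t<r}\eta_t$ and set $\eta_r=0$.

By (6), (8), Lemma A.2 and induction, with probability $1-O(p)$,
$$\|V_t\|\le2\ \ (t\le r),\qquad\|\mathcal G(V_t,a^{(t)})\|\le\Gamma\ \ (t<r).\tag{9}$$
This does not use spherical symmetry.

**Proof of Lemma 3.2.** At time $t$, let $n=r+1+t$ and let $V^\circ$ be the best rank-$n$ approximation of $V_t$. Its rows lie in $\mathcal W$. Say that the process *stops* at time $t$ if
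$$\|V_t-V^\circ\|\le2\eta_t\Gamma\quad\text{and}\quad\mathrm{Sig}(\mathrm{row}\,V^\circ)\le\gamma.$$
We show that $\lambda_{r+1+t}(V_t)\ge\mu_t$ up to and including the first such time. This holds at $t=0$ by (6). Suppose it holds at a time $t<r$ at which the process does not stop.

If $\lambda_{n+1}(V_t)>2\eta_t\Gamma$, then (9) gives $\lambda_{n+1}(V_{t+1})\ge\eta_t\Gamma\ge\mu_{t+1}$.

Otherwise $\|V_t-V^\circ\|\le2\eta_t\Gamma$ and the signal exceeds $\gamma$. Take $y,u$ from Lemma C.1. They are determined before $a^{(t)}$ is drawn. By Gaussian anti-concentration, with probability at least $1-p$,
$$\big|y^\top V_tu+\eta_t\,y^\top\mathcal G(V^\circ,a^{(t)})u\big|\ge\eta_tp\gamma_t.$$
By Lemma A.2 and (8), with probability at least $1-p$,
$$\|\mathcal G(V_t,a^{(t)})-\mathcal G(V^\circ,a^{(t)})\|\le p\gamma_t/2.$$
Together these give $|y^\top V_{t+1}u|\ge\eta_tp\gamma_t/2$.

Compress $V_{t+1}$ to the $n$ left singular vectors of $V^\circ$ together with $y$, and the $n$ right singular vectors together with $u$. The result is
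$$\begin{pmatrix}D&b\\c^\top&e\end{pmatrix}
=\begin{pmatrix}I&0\\c^\top D^{-1}&1\end{pmatrix}
\begin{pmatrix}D&0\\0&e-c^\top D^{-1}b\end{pmatrix}
\begin{pmatrix}I&D^{-1}b\\0&1\end{pmatrix},$$
with $e=y^\top V_{t+1}u$. Since $\|V_{t+1}-V^\circ\|\le3\eta_t\Gamma$, we have $\lambda_n(D)\ge\mu_t/2$ and $\|b\|,\|c\|\le3\eta_t\Gamma$. By (8), both triangular factors have least singular value at least $1/2$, and
$$|e-c^\top D^{-1}b|\ge\eta_tp\gamma_t/2-18\eta_t^2\Gamma^2/\mu_t\ge\eta_tp\gamma_t/4.$$
Thus $\lambda_{n+1}(V_{t+1})\ge\mu_{t+1}$, which completes the induction.

If the process has not stopped before time $r$, then $V_r$ has rank $2r+1$. Its row space is then $\mathcal W\supseteq\mathcal U$, whose signal is zero by reflection. So the process stops at some time $t\le r$.

At that time, (8) and (9) give $\|V^\circ-V_0\|\le\kappa$ and $\|V_r-V^\circ\|\le\kappa\mu_t$. Take $\mathcal V=\mathrm{row}(V^\circ)$, $B=(V^\circ)^+$ and $\mu=\mu_r$. Since $BV^\circ=P_{\mathcal V}$ and $\|B\|\le1/\mu_t$, all the claims follow. ∎

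**Proof of Lemma 4.1.** Take $m_1\ge\beta^{-10}$, and $\beta$ small enough that $|\beta\bar w_i\cdot x|\le\beta M^3\le1$ for $\|x\|\le M^2$. With probability $1-O(d^{-2})$, uniformly over these $x$,
$$
\begin{gathered}
\Big|\mathbb E_i\,\sigma(\beta\bar w_i\cdot x+b_i)-\tfrac14(1+\beta^2\|x\|^2)\Big|\le\beta^4,\qquad
\big\|\mathbb E_i\,s_i\,\sigma(\beta\bar w_i\cdot x+b_i)\big\|\le\beta^4,\\
\big\|2\,\mathbb E_i\mathbf 1\{b_i>0\}s_is_i^\top-I\big\|\le\beta,\qquad
\mathbb E_i\mathbf 1\{|b_i|\le2\beta M^3\}\le3\beta M^3.
\end{gathered}\tag{10}
$$
Indeed, the two expressions in the first line are centered. By symmetrization and the contraction inequality, their expected suprema are $O(m_1^{-1/2})$, so Markov's inequality applies. The second line follows from Chebyshev's inequality.

Write $w_i=\beta\bar w_i+\beta^3v_i$ and define $\tilde V=2\,\mathbb E_i\mathbf 1\{b_i>0\}s_iv_i^\top$. Initially $v_i=V_0^\top s_i$, so $\|\tilde V_0-V_0\|\le2\beta$. Call neuron $i$ *regular* if $|b_i|>2\beta M^3$.

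Suppose that $\max_i\|v_i\|\le M^{O(1)}$. Then $|w_i\cdot x|\le2\beta M^3$, and a regular neuron is active exactly when $b_i>0$. For such a neuron,
$$\sigma(w_i\cdot x+b_i)-\sigma(\beta\bar w_i\cdot x+b_i)=\beta^3\,\mathbf 1\{b_i>0\}\,v_i\cdot x.$$
For the other neurons, both sides are at most $\beta^3M^{O(1)}$ in absolute value. Substituting in (1) and using (10),
$$\sup_{\|x\|\le M^2}\|F(x)-z_{\tilde V}(x)\|\le M^{O(1)}\beta.\tag{11}$$

A training step changes $v_i$ by
$$\eta_t\,\mathbb E_x\Big[(f_*-f)\big(s_i\cdot\nabla'G_a(F)+2\beta\,\partial_0G_a(F)\big)\,\sigma'(w_i\cdot x+b_i)\,x\Big],$$
up to an error of norm at most $\beta$ when $\tau$ is small enough.

Let $\epsilon_t=\|\tilde V_t-V_t\|+\beta$, and assume inductively that $\epsilon_t\le M^{O(1)}\beta^{2^{-t}}$. By (9) and (11), $F$ takes values in $\mathbb B$. Apply Lemma A.2 to $F$ and $z_{V_t}$, which are independent of $a^{(t)}$. Its first bound shows that each $v_i$ moves by $O(\Gamma)$, which maintains the bound on $\max_i\|v_i\|$.

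Multiply the change in $v_i^\top$ by $2\cdot\mathbf 1\{b_i>0\}s_i$ and average over $i$. By (10), the change in $\tilde V$ is
$$\eta_t\,\mathbb E_x\big[(f_*-f)\,\nabla'G_a(F)\,x^\top\big]$$
up to an error $M^{O(1)}\beta$. Comparing with (3) through the second bound of Lemma A.2 gives $\epsilon_{t+1}\le M^{O(1)}\epsilon_t^{1/2}$. This closes the induction, and (11) completes the proof. ∎

## D Stage 2

**Proof of Lemma 4.2.** Fix an inverse polynomial $\epsilon$. By Lemma A.1(b), some $a^*$ with $\|a^*\|_\infty\le A'$ has $|G_{a^*}-H|\le\epsilon$ on $\mathbb B$. The function $G_{a^*}$ is $A'$-Lipschitz, and $A'$ does not depend on $\beta$. By Lemma 4.1, for small enough $\beta$,
$$|G_{a^*}(F(x))-H(z_{V_r}(x))|\le2\epsilon\qquad\text{for }\|x\|\le M^2.$$
Choose $\epsilon$ so that this changes the truncated loss by at most $1/(8M)$.

The truncated loss is a convex quadratic in $a$ whose Hessian has norm at most $(3R)^2$. After $T$ exact gradient steps from $0$, it exceeds its value at $a^*$ by at most $(3R)^2\|a^*\|_2^2/(2T)$. This is at most $1/(16M)$ for polynomial $T$.

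The exact update is nonexpansive, so gradient errors move each iterate by $O(T\tau)$. All iterates are polynomially bounded. For inverse polynomial $\tau$, these errors and the inputs with $\|x\|>M^2$ add at most $1/(16M)$ to the loss. ∎

## E Two-Layer Networks

**Proof of Theorem 2.4.** Write $f_*=c_{w_*}+\delta h_{w_*}$, where
$$c_w(x)=\cos(\sqrt d\,w\cdot x),\qquad h_w(x)=\sin(\|x\|^2)\,\frac{w\cdot x}{\|x\|}.$$

(a) Interpolate $t\mapsto\cos(\sqrt d\,t)$ linearly on $|t|\le10/\delta$ with spacing at most $\delta/(10\sqrt d)$, and extend it by constants. Composed with $w_*\cdot x$, this is a two-layer ReLU network of the stated size within $L^2$ distance $0.3\delta$ of $c_{w_*}$. Since $|h_w|\le1$, its loss is at most $(1.3\delta)^2/2\le\delta^2$.

(b) Since $c_w$ is even and $h_w$ is odd, $\mathcal L(0)\ge\frac12\|c_w\|^2\ge\frac14$.

Let $\phi$ depend on at most two linear functions of $x$. Let $S$ be a three-dimensional subspace containing their directions and $w$, and put $s=\|P_Sx\|^2$. Given $P_Sx$, the variable $\|x\|^2-s$ is $\chi^2_{d-3}$. Using $1/\|x\|=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t\|x\|^2}dt$, we get
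$$\bigg|\mathbb E\Big[\frac{e^{i\|x\|^2}}{\|x\|}\,\Big|\,P_Sx\Big]\bigg|\le\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}e^{-ts}\,|1+2t-2i|^{-(d-3)/2}\,dt\le\frac{5^{-(d-3)/4}}{\sqrt s}.$$
As $|w\cdot x|\le\sqrt s$, it follows that $|\langle h_w,\phi\rangle|\le5^{-(d-3)/4}\|\phi\|$ for every $w$.

For independent uniform unit vectors $w,\tilde w$,
$$\langle c_w,c_{\tilde w}\rangle=\tfrac12\big(e^{-d(1-w\cdot\tilde w)}+e^{-d(1+w\cdot\tilde w)}\big),\qquad\mathbb P\big(|w\cdot\tilde w|\ge\tfrac12\big)\le2e^{-d/8}.$$
Cauchy–Schwarz in $L^2(\mathcal D\otimes\mathcal D)$ therefore gives
$$\mathbb E_w\langle c_w,\phi\rangle^2\le\|\phi\|^2\big(\mathbb E\langle c_w,c_{\tilde w}\rangle^2\big)^{1/2}\le\sqrt3\,e^{-d/16}\|\phi\|^2.$$

So Lemma B.1 applies with $f^\circ=0$, $\Lambda=2e^{-d/16}$ and $M=e^{d/100}$. In the null run, summing over the neurons of the output gives $\mathbb E|\langle f_*,\hat f\rangle|\le M\sqrt\Lambda$. In the real run, it follows that
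$$\mathbb P\big(\langle f_*,\hat f\rangle>1/M\big)\le\tfrac32M^2\sqrt\Lambda\le e^{-d/100}.$$
Finally, $\mathcal L(\hat f)\ge\mathcal L(0)-\langle f_*,\hat f\rangle$.

(c) We have $\|\nabla f_*\|\le\sqrt d+3\|x\|$, so the problem is $M$-regular for $M\ge d$. By Theorem 2.3, it suffices to exhibit one successful gradient method.

Query the model $f_\theta(x)=\sin(\|x\|^2)\,\theta\cdot x/\|x\|$ at $\theta=0$. The gradient is $-(\delta/d)\,\mathbb E[\sin^2\|x\|^2]\,w_*$, which has norm at least $\delta/(3d)$. With probability at least $3/4$, the noise has norm at most $2\sqrt d/M$. Negating and normalizing the answer then gives $\hat w$ with $\|\hat w-w_*\|\le12d^{3/2}/(\delta M)$.

The output $c_{\hat w}+\delta h_{\hat w}$ has loss $O(d^4/(\delta M)^2)$. For $M=Cd^2/(\delta\varepsilon)\le e^{\sqrt d}$, this loss and $1/M$ are each at most $\varepsilon/2$. ∎

**Proof of Theorem 2.5.** Conditional on any one linear function of a standard Gaussian $x$, the density of $\|x\|^2\bmod1$ differs from $1$ by at most
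$$\sum_{n\ne0}(1+16\pi^2n^2)^{-(d-1)/4}\le e^{-d}.\tag{12}$$
This follows from its Fourier series and the characteristic function of $\chi^2_{d-1}$.

Let $I_+=[-\frac1{16},\frac1{16}]+\mathbb Z$ and $I_-=I_++\frac12$. Given a sample $(x,z)$, draw a uniform sign $y$, and *accept* $(x,y)$ if $\|x\|^2\in I_y$ and $z\in I_y$. In both the planted and null cases, $z$ is nearly uniform. So by (12), the acceptance probability is $1/64+o(1)$.

Let $\mathcal P_w$ be the law of an accepted planted sample, conditioned further on $|e|\le1/16$ and $|w\cdot x|\le\sqrt d$. This extra conditioning changes the law by $e^{-\Omega(d)}$ in total variation.

Let $\psi$ be the $1$-periodic function that equals $1$ on $[-\frac18,\frac18]$, equals $-1$ on $[\frac38,\frac58]$, and is linear in between. Under $\mathcal P_w$, almost surely,
$$y=\psi(\sqrt d\,w\cdot x)=\psi(\|x\|^2).$$

(a) On $[-d,d]$, the function $\psi$ has $O(d)$ linear pieces with bounded slopes. The first identity gives the network.

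(b) Suppose an algorithm achieves loss at most $\frac12-d^{-C}$ with probability at least $1/2$. On that event its output satisfies $\mathbb E[y\hat f(x)]\ge d^{-C}$.

Given CLWE samples, run the algorithm on the accepted ones, and answer "null" if it violates its time, size or weight bounds. Otherwise estimate $\mathbb E[y\hat f(x)]$ on fresh accepted samples. The variance is polynomial, so polynomially many samples give accuracy $d^{-C}/4$ with probability $1-o(1)$.

In the null case,
$$\mathbb E[y\hat f(x)]=\frac{\mathbb E_{x\sim\mathcal N(0,I)}\big[\hat f(x)\,(\mathbf 1_{I_+}-\mathbf 1_{I_-})(\|x\|^2)\big]}{\mathbb P(\|x\|^2\in I_+\cup I_-)}.$$
Applying (12) to each neuron bounds this by $\mathrm{poly}(d)e^{-d}$. Thresholding the estimate at $d^{-C}/2$ therefore distinguishes the two cases with advantage $1/2-o(1)$, contradicting CLWE.

(c) The input marginal of $\mathcal P_w$ has density at most $65$ with respect to the Gaussian. Hence $\mathbb E\,e^{\|x\|/M}\le1+O(d^{-1/2})\le2$. The target $\psi(\|x\|^2)$ satisfies the size and Lipschitz bounds of Definition 2.1 with $q=1$. Lemma 4.2 does not use symmetry, so it applies with $H(z_0,z')=\psi(z_0)$. This $H$ has zero loss, and the final loss is at most $1/(4M)$. ∎
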